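\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb}
\newcommand{\w}{\mathbf{w}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\done}{\hfill$\square$}
\DeclareMathOperator{\spn}{span}
\title{Tight Lower Bounds for Boosting with a Fixed Mirror Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror ascent boosting with the quadratic regularizer reaches training error $\epsilon$ in $O(1/(\epsilon\gamma^2))$ rounds, where $\gamma$ is the edge. We prove a matching lower bound for every booster whose distribution is the Euclidean projection of \emph{some} linear combination of the past loss vectors. Hence no step sizes, momentum, totally corrective updates or final aggregation rule can improve the rate. The proof applies to a whole family of mirror maps between the quadratic and the entropic one, and it is tight up to an absolute constant whenever $1/\gamma$ exceeds a constant times $(\log\log\frac1\epsilon)^4$. In contrast, two Euclidean projections per round suffice for the rate $O(1/(\sqrt\epsilon\,\gamma^2))$.
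\end{abstract}

\section{Introduction}
Most boosting algorithms compute their distribution in two steps. They form a linear combination of the loss vectors of the past weak hypotheses, and then they map this combination to the probability simplex. In the MABoost framework of Naghibi and Pfister \cite{np}, the map is a Bregman projection and is left to the designer. Their Theorem~1 guarantees error $\epsilon$ after $O(\log(1/\epsilon)/\gamma^2)$ rounds for the negative entropy, but only after $O(1/(\epsilon\gamma^2))$ rounds for the quadratic regularizer. The quadratic case is the starting point of their work on sparse boosting, because the Euclidean projection can set weights to zero.

Which of the two steps is responsible for this exponential gap? MABoost forms its linear combination in a simple way: it fixes one coefficient per round and never revises it. One could instead rescale the combination, add momentum, or recompute all coefficients in every round as TotalBoost does \cite{wlr}. Could any such scheme make Euclidean boosting fast? More generally, what is the best rate that a given mirror map allows?

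To our knowledge, earlier lower bounds do not answer these questions. Freund's bound $\Omega(\log(1/\epsilon)/\gamma^2)$ \cite{freund} does not depend on the mirror map. The polynomial bound of Warmuth, Glocer and R\"atsch \cite{wgr} concerns one algorithm, LPBoost. Levy and Duchi \cite[Theorem 4]{ld} separate Euclidean from non-Euclidean online gradient methods, but for unconstrained updates with a fixed preconditioner. Dragomir et al.\ \cite{dtab} allow arbitrary coefficients in a lower bound for Bregman methods, but they study relatively smooth minimization and construct the mirror map together with the hard instance.

Closest to our question are the lower bounds for learners whose weight vector lies in the span of the past examples \cite{kwa,wv,dw}. These do not allow a projection onto the simplex, and the omission matters. Warmuth and Vishwanathan \cite{wv} observe that the simplex constraints alone can make the rank of the weight space grow exponentially, which removes the basis of a dimension argument.

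\subsection{Our Results}
We describe a mirror map by its link function $\psi$, which turns a score into a weight. A \emph{span booster} may apply $\psi$ to any linear combination of the past loss vectors and the constant vector, and it may output any function of the weak hypotheses. We show that the optimal number of rounds for span boosters is
\[
\Theta\big(\psi^{-1}(1/\epsilon)/\gamma^2\big)
\]
for all small $\epsilon$ and all $\gamma\le c\,(\log\log\frac1\epsilon)^{-4}$, where $c>0$ is an absolute constant. The lower bound (Theorem~1) is the main result. The upper bound (Theorem~2) is attained by lazy MABoost and is the mirror descent guarantee of \cite{np} written for a general link. Three cases are listed below, with $x_+=\max(x,0)$.
\begin{center}
\begin{tabular}{lll}
\hline
Regularizer & Link $\psi(x)$ & Optimal number of rounds\\
\hline
quadratic & $(1+x)_+$ & $\Theta(1/(\epsilon\gamma^2))$\\
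Tsallis, $q\ge1$ & $(1+x/q)_+^q$ & $\Theta(q(\epsilon^{-1/q}-1)/\gamma^2)$\\
negative entropy & $e^x$ & $\Theta(\log(1/\epsilon)/\gamma^2)$, the classical rate\\
\hline
\end{tabular}
\end{center}
If $\gamma$ is a small constant and $\epsilon\to0$, we still obtain $\Omega(\epsilon^{-1+2^{-k}}/\gamma^2)$ in the quadratic case, with $k$ of order $\gamma^{-1/4}$. The hard training sets have size polynomial in $1/\epsilon$ and $1/\gamma$. By duality, the construction also gives a regret lower bound for regret matching and polynomially weighted forecasters under arbitrary reweighting of the past (Corollary~1).

Finally, we show that the restriction to one projection is essential. With $J$ Euclidean projections per round, $O(J\epsilon^{-1/J}/\gamma^2)$ rounds suffice (Theorem~3).

Our weak learner releases information one piece at a time, as in the classical lower bounds for first-order methods \cite{ny,nesterov}. Its last level combines two known tools: Hadamard matrices as hard instances \cite{kwa,wv,nwvz} and the counting of threshold functions \cite{aghm}. The new part is a recursion that converts one large coefficient into a long sequence of small problems, which the booster has to solve one after another.

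\section{Preliminaries}
We use the protocol of \cite{np}. There are $N$ samples $(\mathbf{x}_n,a_n)$ with $a_n\in\{-1,+1\}$. A hypothesis $h$ takes values in $[-1,1]$, its loss vector $\dd$ has entries $-a_nh(\mathbf{x}_n)$, and its edge under a distribution $\w$ is $-\w^\top\dd$. In round $t$ the booster presents $\w_t$, and a \emph{$\gamma$-weak learner} returns $h_t$ with loss vector $\dd_t$ and edge $\gamma_t\ge\gamma$. The answer may depend on the earlier rounds.

\textbf{Definition 1 (Link).} \textit{A link is a convex, nondecreasing and log-concave function $\psi:\mathbb{R}\to[0,\infty)$ with $\psi(0)=\psi'(0)=1$.}

Convexity and log-concavity give
\begin{align}\label{sandwich}
(1+x)_+\le\psi(x)\le e^x .
\end{align}
A link is strictly increasing where it is positive. Its inverse on $(0,\infty)$ is concave and satisfies $\ln y\le\psi^{-1}(y)\le y-1$. The associated regularizer is $\mathcal{R}_\psi(\w)=\frac1N\sum_n\int_1^{Nw_n}\psi^{-1}(y)\,dy$. On the simplex, and up to an additive constant, it equals $\frac N2\|\w\|_2^2$ for $\psi(x)=(1+x)_+$ and the negative entropy for $\psi(x)=e^x$.

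Lazy MABoost maximizes $\bth_t^\top\w-\mathcal{R}_\psi(\w)$ over the simplex, where $\bth_t=\sum_{s<t}\eta_s\dd_s$. Explicitly,
\begin{align}\label{lazy}
\w_t=\tfrac1N\,\psi(\bth_t+\tau_t\one),
\end{align}
where $\psi$ acts on each entry and $\tau_t$ makes the weights sum to one. The output is $\operatorname{sign}(\sum_t\eta_th_t)$. We now drop all restrictions on the coefficients and on the output.

\textbf{Definition 2 (Span booster).} \textit{A $\psi$-span booster is an algorithm whose distributions have the form
\begin{align}\label{span}
\w_t=\tfrac1N\,\psi(\uu_t),\qquad \uu_t\in\spn\{\one,\dd_1,\dots,\dd_{t-1}\},
\end{align}
and whose output is $F(h_1(\mathbf{x}),\dots,h_T(\mathbf{x}))$ for some $F:\mathbb{R}^T\to\{-1,+1\}$. Both $\uu_t$ and $F$ may depend arbitrarily on the data, the past answers and random bits.}

For $\psi(x)=(1+x)_+$, the distributions \eqref{span} are exactly the Euclidean projections onto the simplex of linear combinations of past loss vectors. By the KKT conditions, they include the minimizer of $\|\w\|_2^2$ under any feasible linear constraints on the past edges. For $\psi(x)=(1+x/q)_+^q$, they are all distributions proportional to $\uu_+^q$ with $\uu$ in the span. Thus functional gradient boosting \cite{mason} with the loss $(1-\text{margin})_+^{q+1}$ is also covered, with any line search or corrective step.

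Let $V$ be a linear space of real functions on a finite set $X$. A \emph{threshold set} of $V$ is a set $\{x\in X:v(x)>0\}$ with $v\in V$. We write $H$ for the binary entropy in bits.

\textbf{Lemma 1} \cite{dudley,sauer}\textbf{.} \textit{If $|X|=n$ and $\dim V\le d$, then $V$ has at most $\sum_{j\le d}\binom nj$ threshold sets. This sum is at most $(n+1)^d$, and it is at most $2^{H(d/n)n}$ when $d\le n/2$.}

From now on, vectors are also viewed as functions of the sample $x$. A function defined on a subset is extended by zero, and $\one_A$ is the indicator of $A$. The uniform distribution on the $N$ samples is $\mu$. For a distribution $\nu$ we write $\nu(g)=\sum_x\nu(x)g(x)$ and $\nu(A)=\nu(\one_A)$. Proofs not given in the text are in the Supplement.

\section{Limits of Span Boosting}
Throughout, $\Lambda=\psi^{-1}(1/\epsilon)$.

\textbf{Theorem 1.} \textit{Let $\psi$ be a link and $k\ge1$ an integer. Suppose that $0<\gamma\le(128k)^{-4}$ and $\Lambda\ge2^{11}$. There are a training set with $N\le2(\epsilon\gamma^2)^{-4}$ samples and a $\gamma$-weak learner for which every $\psi$-span booster has training error greater than $\epsilon$ after $T$ rounds whenever}
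\begin{align}\label{main}
T\le2^{-34}\,\frac{\Lambda^{1-2^{-k}}}{\gamma^2}.
\end{align}

\textbf{Theorem 2.} \textit{For every link and every $\epsilon\in(0,1)$, lazy MABoost \eqref{lazy} with $\eta_t=\gamma_t/4$ has training error less than $\epsilon$ once $\sum_{t\le T}\gamma_t^2>8(\Lambda+1)$.}

For $k=\lceil\log_2\log_2\Lambda\rceil$, the right side of \eqref{main} is at least $2^{-35}\Lambda/\gamma^2$, so the two theorems match. We have not optimized the constants.

The idea behind Theorem~1 is as follows. The weak learner fixes a distribution $D$ and only returns hypotheses that have zero edge under $D$. It can continue as long as the booster fails to imitate $D$. Since $D$ is concentrated on a small set, imitating it requires a coefficient of order $\Lambda$ on one particular hypothesis. On another part of the sample, this hypothesis looks like a staircase with $m$ steps, and the large coefficient piles the weight of that part onto the top step. The weak learner lets the booster cancel the steps one at a time. However, each cancelling hypothesis needs a large coefficient itself and carries a new staircase on a further part of the sample. In this way, a coefficient of size $Q$ creates $m\approx\sqrt Q$ consecutive problems of size $Q/m$. After about $\log\log\Lambda$ levels there are $\Omega(\Lambda)$ problems of constant size, and each takes $\Omega(1/\gamma^2)$ rounds.

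\subsection{Training Set and Tests}
Let $\kappa$ and $\zeta$ be the powers of two with $\frac1{40k}<\kappa\le\frac1{20k}$ and $2\epsilon<\zeta\le4\epsilon$. Let $b$ be the largest power of two with $3\gamma\sqrt b\le\frac1{32}$. Put $\delta=\kappa^3/16$ and $\lambda=1-9\kappa$. The assumptions of Theorem~1 give
\begin{align}\label{params}
3\gamma\le\kappa\delta,\qquad(1-10\kappa)^k\ge\tfrac12,\qquad2^{-15}\gamma^{-2}\le b\le\gamma^{-2},\qquad\epsilon\le1/\Lambda\le2^{-11}.
\end{align}
Let $\ell=\lfloor\log_2(\Lambda/512)\rfloor\ge2$, and define
\[
Q_i=2^{\max\{2,\lceil\ell2^{i-k}\rceil\}}\quad(0\le i\le k),\qquad m_i=Q_i/Q_{i-1}\quad(1\le i\le k).
\]
The $m_i$ are positive integers, and
\begin{align}\label{Q}
Q_0\ge4,\qquad m_i\le Q_{i-1},\qquad Q_k\le\Lambda/512 .
\end{align}
Moreover, $m_1\cdots m_k\ge2^{\ell(1-2^{-k})-2}\ge2^{-12}\Lambda^{1-2^{-k}}$. The weak learner will resist for
\[
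T^*=\frac b{128}\,m_1\cdots m_k
\]
rounds. This number is at least the right side of \eqref{main} and at most $M=1/(\epsilon\gamma^2)$.

Let $N$ be the least power of two with $N\ge M^4$. Split the samples into the following parts, and let $D$ be the distribution that is uniform within each part and has the stated masses.
\begin{center}
\begin{tabular}{c|ccccc}
 & $Z$ & $E$ & $X_0$ & each of $X_1,\dots,X_k$ & $Y$\\
\hline
$\mu$ & $\zeta$ & $\zeta$ & $1/4$ & $\delta$ & $3/4-k\delta-2\zeta$\\
$D$ & $0$ & $1/2$ & $1/4$ & $\delta$ & $1/4-k\delta$
\end{tabular}
\end{center}
All sizes are integers, $\mu(Y)\ge\frac12$, and $D(x)\le1/(2\zeta N)$ for every $x$. Half of $Z$ has label $+1$ and half has label $-1$. The other labels are arbitrary. Let $G$ be the complement of $Z$.

A \emph{test} is a function $g:G\to[-1,1]$. It defines a loss vector $\dd[g]\in[-1,1]^N$, and hence a hypothesis, by
\[
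\dd[g]=-\tfrac12\big(g-D(g)\big)\ \text{ on }G,\qquad\dd[g]=0\ \text{ on }Z .
\]

\textbf{Lemma 2.} \textit{Suppose that all past loss vectors come from tests, and let $\w=\psi(\uu)/N$ be as in \eqref{span}. Then $W=\w(G)\ge\frac23$. Let
\begin{align}\label{p}
p(x)=\frac{\psi(\uu(x))}{WN},\qquad x\in G,
\end{align}
be $\w$ conditioned on $G$. If a test $g$ satisfies $p(g)-D(g)\ge3\gamma$, then $\dd[g]$ has edge at least $\gamma$.}

\textit{Proof}: On $Z$, each of the vectors $\one$ and $\dd[g]$ equals its own mean under $D$. By linearity, $\uu=D(\uu)$ on $Z$. Jensen's inequality gives
\[
1-W=\zeta\,\psi(D(\uu))\le\zeta\sum_{x\in G}D(x)\,\psi(\uu(x))\le W/2 ,
\]
so $W\ge\frac23$. The edge of $\dd[g]$ is $\frac W2(p(g)-D(g))$. \done

We say that $g$ \emph{succeeds} if $p(g)-D(g)\ge3\gamma$. Hypotheses that come from tests vanish on $Z$. Any function of them is therefore constant on $Z$ and has error at least $\zeta/2>\epsilon$. To prove Theorem~1, it remains to find a successful test in each of the first $T^*$ rounds.

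\subsection{Staircase Weak Learner}
The weak learner maintains the following objects.
\begin{itemize}
\item For $0\le i\le k$, a linear space $V_i$ of functions on $X_i$ that contains the constants.
\item A function $s_0:X_0\to\{0,1\}$. We put $m_0=1$ and $r_0=\delta s_0$.
\item For $1\le i\le k$, a \emph{staircase} $s_i:X_i\to\{0,1,\dots,m_i\}$ and a pointer $j_i\in\{1,\dots,m_i\}$. We put $r_i=s_i/m_i$. The \emph{current step} is $B_i=\{s_i=j_i\}$, and the \emph{released steps} form $U_i=\{s_i>j_i\}$.
\end{itemize}
Neighboring levels are coupled by the tests
\begin{align}\label{levers}
g_{k+1}=-8\delta\,\one_E-\lambda r_k,\qquad g_i=\one_{B_i}-\lambda r_{i-1}\quad(1\le i\le k).
\end{align}
Fix a partition of $X_0$ into groups of size $b$ and a $b\times b$ Hadamard matrix. A \emph{Hadamard test} is a function on $X_0$ that equals, on each group, some row of this matrix or its negative. The \emph{permitted tests} are:
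\begin{itemize}
\item[(T1)] $g_1,\dots,g_{k+1}$, and $\one_{X_i}$, $-\one_{X_i}$, $\one_{U_i}$ for $1\le i\le k$;
\item[(T2)] $\one_A$ for a threshold set $A$ of $V_i$, where $1\le i\le k$;
\item[(T3)] the Hadamard tests.
\end{itemize}
A test of type (T2) or (T3) is added to the corresponding space $V_i$ when it is used. The next two lemmas provide functions $s_i$ that look random to $V_i$, whatever tests are added later.

\textbf{Lemma 3.} \textit{Let $1\le i\le k$ and $\dim V_i\le3T^*$. There is a staircase $s_i$ with $\mu(\{s_i>0\})\le\kappa\delta$ and the following property. Let $V'$ be obtained from $V_i$ in at most $T^*$ steps, each of which adds the indicator of a threshold set of the space built so far. Then every threshold set $A$ of $V'$ with $\mu(A)\ge\kappa\delta$ satisfies}
\begin{align}\label{generic}
\mu(A\cap\{s_i=j\})\ge\frac{\kappa^2\delta}{4m_i},\qquad j=1,\dots,m_i .
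\end{align}

\textbf{Lemma 4.} \textit{(a) For every $v:X_0\to\mathbb{R}$, some Hadamard test $g$ has $\sum_xg(x)v(x)\ge\|v\|_1/\sqrt b$.}

\textit{(b) Let $\dim V_0\le3T^*$. There is a function $s_0$ with the following property. If $V'$ is obtained from $V_0$ by adding at most $b/128$ Hadamard tests, then every threshold set of $V'$ differs from $\{s_0=1\}$ in more than $|X_0|/4$ points.}

To \emph{renew} $s_i$ means to choose it by Lemma~3 or Lemma~4(b) for the current space $V_i$ and, if $i\ge1$, to set $j_i=m_i$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1:} Staircase weak learner\\[1mm]
Let each $V_i$ consist of the constants on $X_i$, and renew $s_0,\dots,s_k$.\\[1mm]
\textbf{Repeat} the following stage:
\begin{itemize}
\item[(a)] For $b/128$ rounds: receive $\w_t$, choose a permitted test $g$ that succeeds, and return $\dd[g]$. If $g$ was chosen from (T2) or (T3), add it to the corresponding $V_i$.
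\item[(b)] If $j_1=\dots=j_k=1$, stop. Otherwise, take the smallest $i$ with $j_i>1$ and decrease $j_i$ by one.
\item[(c)] For $l=0,\dots,i-1$: add the indicators of $\{s_l=1\},\dots,\{s_l=m_l\}$ to $V_l$, and then renew $s_l$.
\end{itemize}
\end{minipage}}
\end{center}

After stopping, or after a query that is not of the form \eqref{span}, the weak learner returns the true labels. The pointers run through all their values like the digits of a counter, so there are $m_1\cdots m_k$ stages and $T^*$ rounds.

Step (a) adds at most $T^*$ functions to $V_l$ in total. Step (c) is applied to level $l$ at most $m_{l+1}\cdots m_k$ times and adds $m_l$ functions each time, which is again at most $T^*$ in total. Hence $\dim V_l\le3T^*$, and every renewal is possible. Between two renewals of $s_l$, the space $V_l$ grows only through step (a), and $s_0$ is renewed before every stage. Thus, in every round, the conclusions of Lemmas~3 and~4(b) hold for the threshold sets of the current spaces.

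Everything available to the booster is contained in the space
\begin{align}\label{L}
\LL=\spn\{\one_G,g_1,\dots,g_{k+1}\}+\sum_{i=0}^kV_i+\spn\{\one_{\{s_i=j\}}:1\le i\le k,\ j>j_i\}.
\end{align}

\textbf{Lemma 5.} \textit{In every round, $\LL$ contains all tests used so far. In particular, it contains the restriction of $\uu_t$ to $G$.}

\textit{Proof}: Tests of type (T1) lie in $\LL$, and the other tests are added when they are used. It remains to check that steps (b) and (c) remove nothing from $\LL$. Let $i$ be as in (b). The tests $g_l$ with $l>i$ do not change. For $l<i$, the old step indicators and the old $r_l$ lie in the new $V_l$. The old step $B_i$ becomes a released step. Therefore the new space contains the old $g_1,\dots,g_i$ and all previously released steps. \done

\subsection{Existence of a Successful Test}
\textit{Proof of Theorem 1}: Consider any round of Algorithm~1, with $\uu$, $W$ and $p$ as in Lemma~2. Suppose that no permitted test succeeds. By \eqref{params},
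\begin{align}\label{fail}
p(g)-D(g)<3\gamma\le\kappa\delta\qquad\text{for every permitted test }g .
\end{align}
The tests $\pm\one_{X_i}$, together with $0\le r_i\le1$ and $0\le r_0\le\delta$, give
\begin{align}\label{mass}
(1-\kappa)\delta<p(X_i)<(1+\kappa)\delta\quad(1\le i\le k),\qquad p(r_i)\le(1+\kappa)\delta\quad(0\le i\le k).
\end{align}
By Lemma~5, we can fix a representation of $\uu$ on $G$ according to \eqref{L}. Let $\tau$ be the coefficient of $\one_G$ and $-c_i$ the coefficient of $g_i$. Since $V_i$ contains the constants, there are $v_i\in V_i$ such that
\begin{align}\label{rep}
\uu=\begin{cases}
\tau&\text{on }Y,\\
\tau+8\delta c_{k+1}&\text{on }E,\\
v_i+\lambda c_{i+1}s_i/m_i-c_i\one_{B_i}&\text{on }X_i\setminus U_i,\quad1\le i\le k,\\
v_0+\lambda\delta c_1s_0&\text{on }X_0 .
\end{cases}
\end{align}
We first prove by downward induction that
\begin{align}\label{ind}
\delta c_{i+1}\ge2(1-10\kappa)^{k-i}Q_i,\qquad i=k,k-1,\dots,0 .
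\end{align}

\emph{Step 1: the top coefficient is large.} From \eqref{fail}, \eqref{mass} and $D(E)=\frac12$,
\[
\kappa\delta>p(g_{k+1})-D(g_{k+1})\ge4\delta-8\delta\,p(E)-(1+\kappa)\delta ,
\]
so $p(E)>\frac14$. By \eqref{p}, this gives $\psi(\tau+8\delta c_{k+1})>W/(4\zeta)\ge1/(24\epsilon)$. Since $\psi^{-1}$ is concave and vanishes at $1$,
\[
\tau+8\delta c_{k+1}\ge\frac{1/(24\epsilon)-1}{1/\epsilon-1}\,\Lambda\ge\Big(\frac1{24}-\epsilon\Big)\Lambda\ge\frac\Lambda{24}-1 .
\]
On the other hand, $\psi(\tau)\mu(Y)=\w(Y)\le1$, so $\psi(\tau)\le2$ and $\tau\le1$ by \eqref{sandwich}. Hence $8\delta c_{k+1}\ge\Lambda/24-2\ge\Lambda/32$. By \eqref{Q}, this proves \eqref{ind} for $i=k$.

\emph{Step 2: a large coefficient forces the next one to be large.} Assume \eqref{ind} for some $i\ge1$. Let $\Delta=\lambda c_{i+1}/m_i$ be the height of one step in \eqref{rep}. By \eqref{params} and \eqref{Q},
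\begin{align}\label{Delta}
\Delta\ge2(1-10\kappa)^{k-i+1}\frac{Q_{i-1}}\delta\ge\frac{m_i}\delta=\frac{16m_i}{\kappa^3}.
\end{align}
We claim that $c_i\ge(1-\kappa)\Delta$. Suppose not, and consider the following threshold set of $V_i$:
\[
A=\{x\in X_i:\ v_i(x)+(j_i-1)\Delta+1/\kappa>0\}.
\]
On $A\cap B_i$, \eqref{rep} and \eqref{Delta} give
\[
\uu=v_i+j_i\Delta-c_i>\kappa\Delta-1/\kappa\ge8m_i/\kappa^2 .
\]
As $Np\ge\psi(\uu)\ge\uu$, we get $p(X_i)\ge(8m_i/\kappa^2)\,\mu(A\cap B_i)$. If $\mu(A)\ge\kappa\delta$, then \eqref{generic} yields $p(X_i)\ge2\delta$, contrary to \eqref{mass}. Therefore $D(A)=\mu(A)<\kappa\delta$. Also $D(U_i)\le\kappa\delta$ by Lemma~3. Applying \eqref{fail} to $\one_A$ and $\one_{U_i}$, we obtain
\[
p(A)<2\kappa\delta,\qquad p(U_i)<2\kappa\delta .
\]
A point of $X_i$ outside $A\cup U_i\cup B_i$ has $s_i\le j_i-1$, and hence $\uu\le-1/\kappa$. At such a point, \eqref{sandwich} gives $Np\le\frac32e^{-1/\kappa}\le\kappa$. These points thus have total $p$-mass at most $\kappa\delta$. By \eqref{mass}, the current step carries almost all the weight of its level:
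\[
p(B_i)\ge(1-\kappa)\delta-5\kappa\delta=(1-6\kappa)\delta .
\]
Since $D(g_i)\le D(B_i)\le\kappa\delta$, it follows that
\[
p(g_i)-D(g_i)\ge(1-6\kappa)\delta-(1-9\kappa)(1+\kappa)\delta-\kappa\delta\ge\kappa\delta ,
\]
which contradicts \eqref{fail}. The claim is proved. It gives $c_i\ge(1-\kappa)(1-9\kappa)c_{i+1}/m_i\ge(1-10\kappa)c_{i+1}/m_i$, and so \eqref{ind} holds for $i-1$.

\emph{Step 3: the last coefficient cannot be large.} By \eqref{ind} with $i=0$, we have $\delta c_1\ge Q_0\ge4$, and so $\lambda\delta c_1\ge2$. No Hadamard test succeeds, so Lemma~4(a) applied to $p-D$ gives
\[
\sum_{x\in X_0}|p(x)-1/N|<3\gamma\sqrt b\le\tfrac1{32}.
\]
Hence $|Np(x)-1|\le\frac12$ for all but at most $N/16=|X_0|/4$ points of $X_0$. Wherever this inequality holds, $\psi(\uu)=WNp\in[\frac13,\frac32]$, and so $-\ln3\le\uu\le\frac12$ by \eqref{sandwich}. By \eqref{rep}, at these points $v_0\ge-\ln3>-\frac54$ if $s_0=0$, and $v_0\le-\frac32$ if $s_0=1$. The threshold set $\{-v_0-\frac54>0\}$ of $V_0$ therefore differs from $\{s_0=1\}$ in at most $|X_0|/4$ points. This contradicts Lemma~4(b).

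Thus some permitted test succeeds in each of the $T^*$ rounds. By Lemma~2, Algorithm~1 is a $\gamma$-weak learner. Its first $T^*$ hypotheses vanish on $Z$, so every function of them has error greater than $\epsilon$. \done

\textbf{Observations:} First, the ties on $Z$ are not essential. Replacing each answer $\dd$ by $\frac12\dd+\frac\gamma4\one$ preserves the span, leaves an edge of at least $\gamma/4$, and makes every hypothesis strictly wrong on $Z$. Second, the slow rate is caused by the slow growth of the link and not by its zeros. The link that equals $(1+x)_+$ for $x\le0$ and $e^x$ for $x\ge0$ also produces zero weights, yet it has $\Lambda=\ln(1/\epsilon)$.

\subsection{Online Learning}
In prediction with expert advice, a forecaster chooses a distribution $\w_t$ over $N$ experts and then observes their losses in $[-1,1]$. Call it a \emph{$\psi$-span forecaster} if $\w_t=\psi(\uu_t)/N$, where $\uu_t$ is a linear combination of $\one$ and the past vectors of expert losses. Examples are regret matching \cite{hm} and the polynomially weighted forecasters \cite{cbl}, with arbitrary and adaptively chosen weights on the past rounds. The next statement bounds their regret to the best $\epsilon$-fraction of the experts, a notion introduced in \cite{cfh}.

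\textbf{Corollary 1.} \textit{Let $\Lambda\ge2^{11}$, $k=\lceil\log_2\log_2\Lambda\rceil$ and $T\ge2^{20}k^8\Lambda$. There is an adversary, with $N$ polynomial in $T$ and $1/\epsilon$, against which every $\psi$-span forecaster has total loss at least $2^{-18}\sqrt{\Lambda T}$ in $T$ rounds, while more than $\epsilon N$ experts have loss zero in all rounds.}

\textit{Proof}: Take $\gamma=2^{-18}\sqrt{\Lambda/T}\le(128k)^{-4}$. Then $T^*\ge2^{-35}\Lambda/\gamma^2\ge T$. Run Algorithm~1 and give the experts the losses $-\dd_t$. The forecaster loses at least $\gamma$ per round, and the experts in $Z$ lose nothing. \done

\subsection{Boosting with Repeated Projections}
The SparseBoost algorithm of \cite{np} repeatedly adds a vector from $\spn\{\one,\dd_t\}$ to its unnormalized weights and projects the result onto the nonnegative orthant. Suppose that a booster may take $J$ such steps in each round, starting from zero and using any vectors from the span:
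\begin{align}\label{multi}
\mathbf{y}_0=\mathbf{0},\qquad\mathbf{y}_j=(\mathbf{y}_{j-1}+\mathbf{z}_j)_+,\quad\mathbf{z}_j\in\spn\{\one,\dd_1,\dots,\dd_{t-1}\},\qquad\w_t=\mathbf{y}_J .
\end{align}
For $J=1$, this is a span booster for the quadratic regularizer.

\textbf{Theorem 3.} \textit{For every $J\ge1$ and $\epsilon\in(0,1)$, there is a booster of the form \eqref{multi} whose weighted majority vote has training error less than $\epsilon$ once $\sum_{t\le T}\gamma_t^2>8J\epsilon^{-1/J}$.}

A second projection thus reduces the number of rounds to $O(1/(\sqrt\epsilon\,\gamma^2))$, which by Theorem~1 no single projection achieves. With $J=\lceil\ln(1/\epsilon)\rceil$, Euclidean projections attain the rate of AdaBoost. In particular, Theorem~1 cannot be extended to boosters that freely reuse projected vectors.

\section{Conclusion and Discussion}
For every link, lazy MABoost is optimal up to a constant factor among all boosters that apply this link once to a linear combination of past loss vectors, provided that $1/\gamma$ is at least a constant times $(\log\log\frac1\epsilon)^4$. In this class, the gap between the two bounds of Naghibi and Pfister is a property of the mirror maps. Closing it requires a different link or more than one projection.

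Three questions remain open. For fixed $\gamma$ and $\epsilon\to0$, our lower bound has the exponent $1-2^{-k}$ with $k=\Theta(\gamma^{-1/4})$, and we do not know whether the exponent $1$ is correct in this regime. Our weak learner is adaptive and returns real-valued hypotheses, as the protocol of \cite{np} allows; the proof does not cover binary hypotheses or weak learners that maximize the edge over a fixed class. Finally, we do not know whether the exponent $1/J$ in Theorem~3 is optimal for $J\ge2$.

{\small
\begin{thebibliography}{99}
\bibitem{np} T.~Naghibi and B.~Pfister. A boosting framework on grounds of online learning. In {\em NIPS}, 2014. arXiv:1409.7202.
\bibitem{wlr} M.~K. Warmuth, J.~Liao, and G.~R\"atsch. Totally corrective boosting algorithms that maximize the margin. In {\em ICML}, 2006.
\bibitem{freund} Y.~Freund. Boosting a weak learning algorithm by majority. {\em Information and Computation}, 1995.
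\bibitem{wgr} M.~K. Warmuth, K.~Glocer, and G.~R\"atsch. Boosting algorithms for maximizing the soft margin. In {\em NIPS}, 2007.
\bibitem{ld} D.~Levy and J.~C. Duchi. Necessary and sufficient geometries for gradient methods. In {\em NeurIPS}, 2019. arXiv:1909.10455.
\bibitem{dtab} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. {\em Mathematical Programming}, 2022. arXiv:1911.08510.
\bibitem{kwa} J.~Kivinen, M.~K. Warmuth, and P.~Auer. The Perceptron algorithm versus Winnow: linear versus logarithmic mistake bounds when few input variables are relevant. {\em Artificial Intelligence}, 1997.
\bibitem{wv} M.~K. Warmuth and S.~V.~N. Vishwanathan. Leaving the span. In {\em COLT}, 2005.
\bibitem{dw} M.~Derezi\'nski and M.~K. Warmuth. The limits of squared Euclidean distance regularization. In {\em NIPS}, 2014.
\bibitem{ny} A.~Nemirovski and D.~Yudin. {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
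\bibitem{nesterov} Y.~Nesterov. {\em Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{nwvz} J.~Nie, M.~K. Warmuth, S.~V.~N. Vishwanathan, and X.~Zhang. Open problem: lower bounds for boosting with Hadamard matrices. In {\em COLT}, 2013.
\bibitem{aghm} N.~Alon, A.~Gonen, E.~Hazan, and S.~Moran. Boosting simple learners. In {\em STOC}, 2021. arXiv:2001.11704.
\bibitem{mason} L.~Mason, J.~Baxter, P.~Bartlett, and M.~Frean. Boosting algorithms as gradient descent. In {\em NIPS}, 1999.
\bibitem{dudley} R.~M. Dudley. Central limit theorems for empirical measures. {\em Annals of Probability}, 1978.
\bibitem{sauer} N.~Sauer. On the density of families of sets. {\em Journal of Combinatorial Theory, Series A}, 1972.
\bibitem{hm} S.~Hart and A.~Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. {\em Econometrica}, 2000.
\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. {\em Prediction, Learning, and Games}. Cambridge University Press, 2006.
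\bibitem{cfh} K.~Chaudhuri, Y.~Freund, and D.~Hsu. A parameter-free hedging algorithm. In {\em NIPS}, 2009.
\end{thebibliography}
}

\newpage
\section*{Supplement}

\subsection*{Proof of Lemma 3}
Let $n=|X_i|=\delta N$. All spaces in the statement have dimension at most $4T^*$, so each has at most $(N+1)^{4T^*}$ threshold sets by Lemma~1. A space $V'$ together with one of its threshold sets is specified by $T^*+1$ successive choices of a threshold set, where unused steps choose the empty set. Hence at most $(N+1)^{4T^*(T^*+1)}\le(N+1)^{8M^2}$ sets $A$ can occur.

Choose the values $s_i(x)$ independently. Each of $1,\dots,m_i$ has probability $\kappa/(2m_i)$, and $0$ has the remaining probability. By Markov's inequality, $|\{s_i>0\}|\le\kappa n$ with probability at least $\frac12$.

Fix $j\ge1$ and a set $A$ with $|A|\ge\kappa n$. Then $|A\cap\{s_i=j\}|$ is binomial with mean at least $\kappa^2n/(2m_i)$. By the Chernoff bound, \eqref{generic} fails for this pair with probability at most
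\[
\exp\Big(-\frac{\kappa^2\delta N}{16m_i}\Big)\le\exp\Big(-\frac N{16M}\Big),
\]
where we used $\kappa^2\delta\ge(\kappa\delta)^2\ge\gamma^2$ and $m_i\le\Lambda\le1/\epsilon$. Since $M^4\le N\le2M^4$ and $M\ge2^{67}$, the probability that some pair fails is at most
\[
M\,(2M^4+1)^{8M^2}e^{-M^3/16}<\tfrac12 .
\]
Some choice of $s_i$ therefore has both properties. \done

\subsection*{Proof of Lemma 4}
(a) Let $v'$ be the restriction of $v$ to one group. The rows of the Hadamard matrix are orthogonal and have squared length $b$, so their squared inner products with $v'$ sum to $b\|v'\|_2^2$. Hence some row, with a suitable sign, has inner product at least $\|v'\|_2\ge\|v'\|_1/\sqrt b$. Choose such a row in every group and add up.

(b) Let $n=|X_0|=N/4$. Placing one row on one group, in all possible ways, gives $n$ basis functions. Each Hadamard test is a combination of $n/b$ of them. Every space $V'$ in the statement is therefore contained in the sum of $V_0$ and the span of at most $n/128$ basis functions. There are at most $2^{H(1/128)n}$ such sums. As $\dim V_0\le3M\le n/128$, each has dimension at most $n/64$, and so it has at most $2^{H(1/64)n}$ threshold sets. At most $2^{H(1/4)n}$ subsets of $X_0$ differ from a given set in at most $n/4$ points. Finally,
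\[
H(\tfrac1{128})+H(\tfrac1{64})+H(\tfrac14)<0.066+0.117+0.812<1 .
\]
Thus one of the $2^n$ subsets of $X_0$ differs from all these threshold sets in more than $n/4$ points. Let $s_0$ be its indicator. \done

\subsection*{Proof of Theorem 2}
We give the standard potential argument in a form that also applies to Theorem~3.

\textbf{Lemma 6.} \textit{Let $\psi:\mathbb{R}\to[0,\infty)$ be convex and nondecreasing, with $\psi(0)=1$, $\int_{-\infty}^0\psi\le1$, and $\psi'\le1+\psi$ almost everywhere. Let $\epsilon\in(0,1)$ and $\psi(\Lambda)=1/\epsilon$. Then the booster \eqref{lazy} with $\eta_t=\gamma_t/4$ has error less than $\epsilon$ once $\sum_{t\le T}\gamma_t^2>8(\Lambda+1)$.}

Every link satisfies these assumptions. Indeed, \eqref{sandwich} bounds the integral, convexity gives $\psi'\le1$ on $(-\infty,0]$, and log-concavity gives $\psi'\le\psi$ on $[0,\infty)$. So Lemma~6 implies Theorem~2.

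To prove the lemma, let $\Psi(x)=\int_0^x\psi$ and
\[
\Phi(\bth)=\min_\tau\big\{\mu\big(\Psi(\bth+\tau\one)\big)-\tau\big\}.
\]
The expression in braces is convex in $\tau$, and it is minimized where $\mu(\psi(\bth+\tau\one))=1$. Such a $\tau$ exists because $\psi$ is continuous and has the limits $0$ and $\infty$. For $\bth=\bth_t$, the minimizer is the $\tau_t$ of \eqref{lazy}. In particular, $\Phi(\mathbf{0})=0$.

The assumption $\psi'\le1+\psi$ implies $\psi'(x+y)\le e^{|y|}(1+\psi(x))$ for almost all $y$. For $|y|\le\frac14$ it follows that
\[
\Psi(x+y)\le\Psi(x)+\psi(x)y+(1+\psi(x))y^2 .
\]
Apply this to the entries of $\bth_t+\tau_t\one$ and $\eta_t\dd_t$, and average. This gives
\[
\Phi(\bth_{t+1})\le\Phi(\bth_t)-\eta_t\gamma_t+2\eta_t^2=\Phi(\bth_t)-\gamma_t^2/8 .
\]
Suppose that the final error is at least $\epsilon$. Then at least $\epsilon N$ entries of $\bth_{T+1}$ are nonnegative. The function $\Psi+1$ is nonnegative and nondecreasing, and $\Psi(\tau)\ge(\tau-\Lambda)/\epsilon$ by convexity and $\Psi(\Lambda)\ge0$. Hence, for every $\tau$,
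\[
\mu\big(\Psi(\bth_{T+1}+\tau\one)\big)+1\ge\epsilon(\Psi(\tau)+1)\ge\tau-\Lambda .
\]
Thus $\Phi(\bth_{T+1})\ge-\Lambda-1$, and so $\sum_{t\le T}\gamma_t^2\le8(\Lambda+1)$. \done

\subsection*{Proof of Theorem 3}
Let $\rho=\epsilon^{-1/J}>1$ and $\xi_j=j(\rho-1)$. Define
\[
\phi_j(x)=\rho^j(1+x-\xi_j)\quad(0\le j<J),\qquad\psi=\max\{0,\phi_0,\dots,\phi_{J-1}\}.
\]
The slopes of the $\phi_j$ increase with $j$, and $\phi_{j-1}$ meets $\phi_j$ at $\xi_j$, where both equal $\rho^j$. Hence $\psi(x)=(1+x)_+$ for $x\le0$, and $\psi=\phi_j$ on $[\xi_j,\xi_{j+1}]$, with the last piece continuing to infinity. On the $j$th piece, $\psi'=\rho^j\le\psi$. Moreover, $\psi(\xi_J)=1/\epsilon$. Lemma~6 therefore applies with $\Lambda+1=J(\rho-1)+1\le J\epsilon^{-1/J}$.

It remains to write the weights \eqref{lazy} in the form \eqref{multi}. The vectors $\mathbf{f}_j=\frac1N\phi_j(\bth_t+\tau_t\one)$ lie in $\spn\{\one,\dd_1,\dots,\dd_{t-1}\}$, since each $\phi_j$ is affine. Put $\mathbf{z}_J=\mathbf{f}_0$ and $\mathbf{z}_{J-j}=\mathbf{f}_j-\mathbf{f}_{j-1}$ for $1\le j<J$. Unrolling \eqref{multi}, with maxima taken entrywise, gives
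\[
\mathbf{y}_J=\max\{\mathbf{0},\ \mathbf{z}_J,\ \mathbf{z}_J+\mathbf{z}_{J-1},\ \dots,\ \mathbf{z}_J+\dots+\mathbf{z}_1\}=\max\{\mathbf{0},\mathbf{f}_0,\dots,\mathbf{f}_{J-1}\}=\tfrac1N\psi(\bth_t+\tau_t\one),
\]
as required. \done

\end{document}
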